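# Learning from perturbed interpretation transitions with experiments

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the learning of a propositional normal logic program $P$ whose states are disturbed by random exogenous events. The learner may run experiments, that is, evaluate $T_P$ on interpretations of its choice. A *perturbation* is a distribution under which every atom, given all the others, takes each value with probability at least $\eta$. It is shown to the learner through samples and these conditional probabilities; for independent noise of known rate, the state before the event is enough. For $n$ atoms and at most $s$ rules per head, we give an anytime algorithm whose hypothesis for a head can be refuted only $(s/\varepsilon)^{O(\eta^{-1}\log\eta^{-1})}$ times by a perturbation on which its error exceeds $\varepsilon$. Its running time is $\mathrm{poly}(n)$ times a bound of the same form. The hypothesis is an acyclic program with auxiliary atoms, and it reads only the current state. For constant $\eta$, arbitrary programs, and hence DNF formulas, are thus learnable with experiments in polynomial time on the perturbed states, whatever the unknown distribution of the states before the events. The exponent is optimal up to a constant factor if one-way functions exist and learning $d$-juntas on $N$ variables takes time $N^{\Omega(d)}$.

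**Keywords** dynamical systems · Boolean networks · exogenous events · learning from interpretation transition · DNF · membership queries · smoothed analysis

## 1 Introduction

In *learning from interpretation transition* (LFIT), Inoue, Ribeiro and Sakama [19] model a dynamical system by the operator $T_P$ of a normal logic program (NLP), and infer $P$ from pairs $(I,T_P(I))$. In their biological reading, such a pair is an experiment with disrupted and overexpressed genes. Exact identification can require all $2^n$ pairs. They therefore propose to learn from the orbits that the system actually follows, and measure the cost by the number of attractors, which can again be exponential. This leaves open whether an unrestricted program can be learned efficiently *on the states that the system visits*.

The rules with a given head form a DNF formula, so there is a known barrier. For DNF under an arbitrary distribution, the best known time is $2^{\tilde O(n^{1/3})}$ [24], and experiments do not help if one-way functions exist [4]. Jackson's algorithm [20] takes polynomial time, but it works for one product distribution. It can learn the dynamics in a random neighborhood of one state, whereas an orbit may pass through exponentially many distant neighborhoods.

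We show that random *exogenous events* remove this barrier. In [19, Section 5.2], the transitions caused by such events are discarded. Here they make it possible to carry what was learned in one part of the state space to all the others. Put $\kappa=\eta^{-1}\ln\eta^{-1}$. All our algorithms use experiments, and we prove the following.

- **Few perturbations need to be explored** (Theorem 3, Corollary 1). Suppose an adversary keeps showing the learner perturbations on which the current hypothesis has error above $\varepsilon$. It runs out after $(s/\varepsilon)^{O(\kappa)}$ rounds, regardless of $n$ and of the number of attractors. The hypothesis is then accurate under all perturbations at once.
- **Learning takes polynomial time for constant $\eta$** (Theorems 4 and 5). This holds when the perturbations shown to the learner come from any unknown distribution, and also along a single orbit that is perturbed at every step. Nothing is assumed about in-degrees, feedback loops or mixing.
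- **The events can be hidden if their strength is random** (Theorem 6). When the noise rate is uniform on $[\eta,2\eta]$, the perturbed states alone suffice, in polynomial time for constant $\eta$ and $\varepsilon$.
- **The exponent $\kappa$ is optimal** up to a constant factor for small $\eta$, under the two hardness assumptions in the abstract (Theorem 7).

To our knowledge, the best previous bound in the setting of Theorem 4 was $n^{O(\eta^{-1}\log(s/\varepsilon))}$ [33,35]. Our guarantees concern the transitions that start at perturbed states. Our output reproduces the operator, but it is not a list of the original rules.

The method has two parts. First, every perturbation contains the same random *partial* interpretation. An experiment in which the head is not derived certifies that such a partial interpretation fires no rule, and this certificate is valid throughout the state space. All progress can therefore be measured in one probability space. Second, we turn these certificates into a decision on a total interpretation without knowing which perturbation produced it. This second step is the main new ingredient.

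Section 2 fixes the logical notions, and Section 3 models the events. Section 4 presents the algorithm and proves it correct. Section 5 derives the variations, and Section 6 proves the lower bound. Related work and open questions follow in Sections 7 and 8.

## 2 Normal Logic Programs

Let $\mathcal B$ be a set of $n$ atoms. We write an interpretation as a vector $x\in\{0,1\}^{\mathcal B}$. A *rule* is $A\leftarrow b$, where the head $A$ is an atom and the body $b$ is a conjunction of literals on distinct atoms. Its *length* is the number of literals in $b$. An NLP $P$ is a set of rules, and $T_P(x)$ makes true exactly the heads of the rules whose bodies hold in $x$.

Heads can be learned one at a time. We fix a head $A$ and write $f(x)$ for its value in $T_P(x)$. A rule $A\leftarrow b$ is *valid* if $f(x)=1$ for every $x$ satisfying $b$. All rules of $P$ with head $A$ are valid.

An *experiment* returns $T_P(x)$ for a chosen $x$. In learning theory this is a membership query. A *hypothesis* is a Boolean circuit $h$ on input $x$, so evaluating it needs no experiments. With one auxiliary atom per gate, a circuit is an acyclic NLP evaluated within a single time step.

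We use one published algorithm. A *parity* on $\{0,1\}^m$ is a function $\chi(u)=(-1)^{\sum_{i\in J}u_i}$.

**Fact 1** ([18,25]) *Given $\xi,\beta>0$ and oracle access to $\varphi:\{0,1\}^m\to[-1,1]$, one can compute in time $\mathrm{poly}(m,1/\xi,\log(1/\beta))$ a list that, with probability at least $1-\beta$, contains every parity $\chi$ with $|\mathbb E[\varphi\chi]|\ge\xi$ under the uniform distribution.*

Throughout, $\eta,\varepsilon,\beta\in(0,1/2]$ and $s\ge1$. Drawing a uniform number from $[0,1]$ and comparing it with a given probability count as unit operations.

## 3 Representing Exogenous Events

**Definition 1 (perturbation)** Let $\pi$ be a distribution on interpretations with full support. Let $p_j(c\mid x)$ be the probability under $\pi$ that atom $j$ has value $c$, given that all other atoms are as in $x$. We call $\pi$ an *$\eta$-perturbation* if $p_j(c\mid x)\ge\eta$ for all $j,c,x$. A learner is *shown* $\pi$ if it can sample from $\pi$ and evaluate these probabilities.

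*Example 1* Let $\pi_z$ flip each atom of an interpretation $z$ independently with probability $\eta$. Showing $\pi_z$ amounts to revealing $z$. A *perturbed orbit* is a sequence
$$z_0\Rightarrow x_0\to z_1\Rightarrow x_1\to\cdots,\qquad x_t\sim\pi_{z_t},\quad z_{t+1}=T_P(x_t).$$
This is a Boolean network with random gene perturbations, in the spirit of [30]. Even if only the states $x_t$ are recorded, one experiment on $x_{t-1}$ reveals $z_t$. Definition 1 also covers correlated events, such as Markov random fields with bounded local fields.

The lower bound $\eta$ survives conditioning on any subset of the other atoms. By the chain rule, every $\eta$-perturbation therefore satisfies
$$\Pr_{x\sim\pi}[x\text{ satisfies }b]\le(1-\eta)^{\ell}\qquad\text{for every body } b \text{ of length }\ell. \tag{1}$$

We next define a random partial interpretation that does not depend on $\pi$. Let $\delta=2^{-r}$ be the largest power of two with $\delta\le\eta/2$. A *code* $u$ assigns a word $u_j\in\{0,1\}^r$ to each atom $j$. For $c\in\{0,1\}$, write $\langle c\rangle$ for the word $0^{r-1}c$. The code *sets $j$ to $c$* if $u_j=\langle c\rangle$, and otherwise leaves $j$ blank.

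An interpretation *extends* $u$ if it has all the values set by $u$. The code *forces* a body $b$ if it sets every literal of $b$ to true. Random codes are always uniform on $\{0,1\}^{rn}$. Put
$$\mathrm{Agr}(x,u)=\{j: u_j=\langle x_j\rangle\}.$$
For every fixed $x$, this set contains each atom independently with probability $\delta$. We call such a set *$\delta$-random*.

A perturbation supplies a way of completing codes.

**Definition 2 (probe)** A *random probe* $e$ of $\pi$ consists of a sample $x\sim\pi$, called its *base*, and $2n$ independent uniform numbers that fix the random choices below. It maps a code $u$ to an interpretation $e(u)$. Put $S=\mathrm{Agr}(x,u)$ and $w:=x$.

1. For each $j\notin S$ in increasing order, redraw $w_j$ from $p_j(\cdot\mid w)$.
2. For each $j\notin S$ in decreasing order, do the following. If $u_j=\langle1-x_j\rangle$, put $w_j:=1-x_j$. Otherwise put $w_j:=x_j$ with probability $\frac{1-\delta}{1-2\delta}\,p_j(x_j\mid w)$, and $w_j:=1-x_j$ with the remaining probability.

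The result is $e(u)=w$.

The probability in Step 2 is at most 1, because $\delta\le\eta/2$ gives $(1-\delta)(1-\eta)\le1-2\delta$. Once drawn, a probe is a deterministic map, and $e(u)$ *always extends* $u$.

**Proposition 1** *Let $e$ be a random probe of $\pi$ with base $x$, let $u$ be an independent random code, and put $S=\mathrm{Agr}(x,u)$. For a set $N$ of interpretations, let $q(x,S)=\Pr[e(u)\in N\mid x,S]$. Then for every $a>0$,*
$$\Pr[x\in N\text{ and }q(x,S)\le a]\le a .$$

*Proof* Condition on $x$ and $S$. The words $u_j$ with $j\notin S$ are then independent, and each is blank with probability $(1-2\delta)/(1-\delta)$. Each is consulted only at its own update in Step 2. That update therefore produces $x_j$ with probability exactly $p_j(x_j\mid w)$. So both steps consist of ordinary redraws from the conditional distributions of $\pi$.

The Markov operator that redraws one atom is a conditional expectation. It is self-adjoint on $L^2(\pi)$ and preserves means. Step 2 performs the redraws of Step 1 in reverse order. Hence the operator taking $x$ to $e(u)$ has the form $K_S=MM^*$, where $M^*$ preserves means. Moreover, $q(\cdot,S)=K_S\mathbf 1_N$.

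Let $Z=\{x\in N:q(x,S)\le a\}$. Then
$$\pi(Z)^2\le\|M^*\mathbf 1_Z\|^2=\langle\mathbf 1_Z,K_S\mathbf 1_Z\rangle\le\langle\mathbf 1_Z,K_S\mathbf 1_N\rangle\le a\,\pi(Z).$$
Thus $\pi(Z)\le a$ for every $S$. Since $S$ is independent of $x$, averaging over $S$ completes the proof. □

No mixing property of $\pi$ was used.

## 4 Learning from Exogenous Events

A hypothesis $h$ is *$k$-complete* if $h(x)=1$ for every $x$ that satisfies the body of a valid rule of length at most $k$. This is a condition on all $2^n$ interpretations. It is *$\varepsilon$-sound on $\pi$* if
$$\Pr_{x\sim\pi}[h(x)=1,\ f(x)=0]\le\varepsilon .$$
A *counterexample* to $h$ is an $\eta$-perturbation on which $h$ is not $\varepsilon$-sound.

**Learning from Exogenous Events (LFEE)**

**Input:** $k,\eta,\varepsilon,\beta$, access to experiments, and a stream of counterexamples, each to the current hypothesis.
**Output:** A $k$-complete hypothesis after each counterexample.

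Section 5 explains how the learner finds counterexamples by itself. Let $\theta$ be the largest power of two with $\theta\le\varepsilon\delta^k/32$, and put
$$Q=\theta^{-2},\qquad \beta'=\frac{\beta}{3(Q+1)} .$$

**LFEE**

1. Put $E:=\emptyset$, $G:=0$ and $h:=1$.
2. Output $h$, and wait to be shown a counterexample $\pi$.
3. Add $\lceil Q\ln(1/\beta')\rceil$ independent random probes of $\pi$ to $E$. Define $g(u)=1$ if $f(e(u))=0$ for some $e\in E$, and $g(u)=0$ otherwise.
4. Compute a circuit $G$ from $g$ by Proposition 2.
5. Compute $h$ from $G$ by Proposition 3, and return to 2.

Steps 3–5 form one *revision*. Evaluating $g$ costs $|E|$ experiments. Since every $e(u)$ extends $u$,
$$g(u)=0\quad\text{whenever } u \text{ forces the body of a valid rule.} \tag{2}$$

### 4.1 Generalization over Partial Interpretations

We first replace $g$ by a circuit that needs no experiments. The function $g$ may be complicated, so we keep only two of its properties. This is a form of reliable learning [21], and the proof is the boosting argument of [14,31].

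**Proposition 2** *In time $\mathrm{poly}(rn,1/\theta,\log(1/\beta'))$, with oracle access to $g$, one can compute a Boolean circuit $G$ such that, with probability at least $1-\beta'$,*
$$\Pr_u[g(u)=1,\ G(u)=0]\le\theta^2, \tag{3}$$
$$\Pr_u[G(u)=1,\ u\text{ forces }b]\le\theta^2\quad\text{for every valid rule }A\leftarrow b. \tag{4}$$

*Proof* Put $\lambda=\theta^2/2$ and $\xi=\theta^4/2$. We maintain a function $\nu$ from codes to $[0,1]$, initially 0. A *test* is a parity, a negated parity, or the indicator of $\{\nu\le\lambda\}$.

By Fact 1 and sampling, we either find a test $\varphi$ with $\mathbb E[(g-\nu)\varphi]\ge\xi/2$, or establish that $\mathbb E[(g-\nu)\varphi]\le\xi$ for all tests. In the first case, replace $\nu$ by $\nu+(\xi/2)\varphi$, clipped to $[0,1]$, and repeat.

The addition lowers $\mathbb E[(g-\nu)^2]$ by at least $\xi^2/4$, and clipping cannot raise it. So there are at most $4/\xi^2$ rounds. Each adds polynomially many gates to the circuit for $\nu$. We divide the failure probability among the rounds.

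At the end, let $G$ be the indicator of $\{\nu>\lambda\}$. The indicator test gives
$$\Pr[g=1,\ \nu\le\lambda]\le\lambda+\xi\le\theta^2,$$
which is (3).

For (4), let $C$ be the indicator that $u$ forces $b$. It is a conjunction of bits, and so an average of parities and negated parities. By (2),
$$\mathbb E[\nu C]=\mathbb E[(\nu-g)C]\le\xi .$$
Markov's inequality gives $\Pr[G=1,\ C=1]\le\xi/\lambda=\theta^2$. □

### 4.2 From Partial to Total Interpretations

To classify $x$, one might erase most of $x$ and apply $G$ to the remainder. This fails, because codes that agree with $x$ everywhere are exponentially rare, and (3) and (4) say nothing about them.

Instead, we use a uniform code and reveal it in two stages: first the atoms where it agrees with $x$, and then the rest. Define
$$\Psi(x,S)=\Pr_u[G(u)=1\mid \mathrm{Agr}(x,u)=S].$$
A small value of $\Psi(x,S)$ means that the restriction of $x$ to $S$ already prevents almost all certificates. The hypothesis derives $A$ when this happens for noticeably many $S$.

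**Proposition 3** *In time polynomial in $rn$, the size of $G$, $1/\theta$ and $\log(1/\beta')$, one can compute a circuit $h$ such that, with probability at least $1-\beta'$, the following hold for all $x$, where $S$ is $\delta$-random:*
$$\Pr_S[\Psi(x,S)\le\theta]\ge\tfrac34\delta^k\ \Longrightarrow\ h(x)=1, \tag{5}$$
$$\Pr_S[\Psi(x,S)\le2\theta]\le\tfrac14\delta^k\ \Longrightarrow\ h(x)=0. \tag{6}$$

*Proof* Draw $\delta$-random sets $S_1,\dots,S_m$. For each $i$, draw $m$ codes $v$ uniformly among those whose all-zero words occur exactly on $S_i$. For any $x$, the code with words $v_j\oplus\langle x_j\rangle$ is then uniform subject to $\mathrm{Agr}(x,\cdot)=S_i$.

Let $\hat\Psi(x,i)$ be the average of $G$ over these $m$ shifted codes. Put $h(x)=1$ if $\hat\Psi(x,i)\le3\theta/2$ for at least a $\delta^k/2$ fraction of the indices $i$, and $h(x)=0$ otherwise.

Take $m=O(\theta^{-2}(n+\log(1/\theta\beta')))$, and apply Hoeffding's inequality with a union bound over $x$ and $i$. With probability at least $1-\beta'$, every $\hat\Psi(x,i)$ is within $\theta/2$ of $\Psi(x,S_i)$, and both probabilities in (5) and (6) are within $\theta/2$ of their frequencies on $S_1,\dots,S_m$. Since $\theta/2<\delta^k/4$, both implications follow. □

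*Example 2* Suppose the only rule is $A\leftarrow p\wedge\neg q$, and $G(u)=0$ exactly when $u$ forces its body. If $x$ satisfies the body, then $\Psi(x,S)=0$ whenever $\{p,q\}\subseteq S$, which has probability $\delta^2$. Otherwise, forcing the body requires $u$ to contradict $x$ on a specific atom. In that case $\Psi(x,S)\ge1-\delta/(1-\delta)\ge2/3$ for every $S$.

### 4.3 Correctness and Complexity

**Theorem 1 (Completeness of LFEE)** *If (4) and (5) hold, then $h$ is $k$-complete.*

*Proof* Let $x$ satisfy the body $b$ of a valid rule, and let $V$ be the set of atoms of $b$, with $|V|\le k$. A code $u$ forces $b$ exactly when $V\subseteq\mathrm{Agr}(x,u)$. Hence (4) says
$$\mathbb E_S\big[\Psi(x,S)\,\mathbf 1[V\subseteq S]\big]\le\theta^2 .$$
By Markov's inequality, $\Pr[V\subseteq S,\ \Psi(x,S)>\theta]\le\theta$. Therefore
$$\Pr[\Psi(x,S)\le\theta]\ge\delta^k-\theta\ge\tfrac34\delta^k,$$
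and (5) gives $h(x)=1$. □

For soundness, we measure the certificates that $\pi$ can supply and $G$ lacks. For a random probe $e$ of $\pi$ and an independent random code $u$, put
$$\mathrm{miss}(\pi)=\Pr[f(e(u))=0,\ G(u)=0].$$

**Theorem 2 (Soundness of LFEE)** *If (6) holds, then $h$ is $\varepsilon$-sound on every $\eta$-perturbation $\pi$ with $\mathrm{miss}(\pi)\le8\theta^2$.*

*Proof* Use the notation of Proposition 1 with $N=f^{-1}(0)$, and put
$$d(x,S)=\Pr[f(e(u))=0,\ G(u)=0\mid x,S].$$
Then $\mathbb E[d]=\mathrm{miss}(\pi)$ and $\Psi\ge q-d$. So $\Psi\le2\theta$ implies $q\le4\theta$ or $d>2\theta$. By Proposition 1 and Markov's inequality,
$$\Pr[f(x)=0,\ \Psi(x,S)\le2\theta]\le4\theta+\frac{8\theta^2}{2\theta}=8\theta .$$
Here $x\sim\pi$, and $S$ is $\delta$-random and independent of $x$. By (6), every $x$ with $h(x)=1$ has $\Pr_S[\Psi(x,S)\le2\theta]>\delta^k/4$. Consequently
$$\Pr[f(x)=0,\ h(x)=1]\le32\theta/\delta^k\le\varepsilon. \qquad\square$$

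We can now prove the main theorem. It places no restriction on $P$.

**Theorem 3** *For every NLP and every adaptive choice of counterexamples, the following hold with probability at least $1-\beta$.*

1. *Every hypothesis of **LFEE** is $k$-complete.*
2. *The number of counterexamples is at most $Q\le(64/\varepsilon)^2(4/\eta)^{2k}$.*
3. *The total time, including experiments, is $\mathrm{poly}(n,\eta^{-k},1/\varepsilon,\log(1/\beta))$ for $k\ge1$.*

*Proof* The initial functions $g=0$, $G=0$ and $h=1$ satisfy (3)–(6). Suppose that (3)–(6) hold when a counterexample $\pi$ arrives. By Theorem 2, $\mathrm{miss}(\pi)>8\theta^2$. For the current $g$, define
$$\mathrm{gain}(e)=\Pr_u[f(e(u))=0,\ g(u)=0].$$
By (3), a random probe of $\pi$ has expected gain more than $7\theta^2$. As the gain is at most 1, it is at least $\theta^2$ with probability at least $6\theta^2\ge1/Q$. So, except with probability $\beta'$, Step 3 raises $\Pr_u[g(u)=1]$ by at least $1/Q$. Steps 4 and 5 then restore (3)–(6), except with probability $2\beta'$.

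With probability at least $1-\beta$, none of these failures occurs in the first $Q+1$ revisions. Since $\Pr_u[g(u)=1]\le1$, there can then be at most $Q$ revisions. Theorem 1 gives completeness. The bound on $Q$ follows from $\delta>\eta/4$ and $\theta>\varepsilon\delta^k/64$. Finally, $|E|=O(Q^2\log(1/\beta'))$, so Propositions 2 and 3 give the time bound. □

In particular, programs with rules of length at most $k$ are learned in time single-exponential in $k$, however many rules they have. Long rules are handled by (1).

**Corollary 1** *Suppose $A$ has at most $s$ rules, of any lengths, and put $k=\lceil\eta^{-1}\ln(s/\varepsilon)\rceil$. With probability at least $1-\beta$, **LFEE** can be shown at most $(s/\varepsilon)^{O(\kappa)}$ $\eta$-perturbations on which its current hypothesis has $\Pr[h\ne f]>2\varepsilon$. Its total time is $\mathrm{poly}(n,\log(1/\beta))\,(s/\varepsilon)^{O(\kappa)}$.*

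*Proof* If $h$ is $k$-complete, then $f(x)=1$ and $h(x)=0$ require a rule of length more than $k$ to fire. By (1),
$$\Pr_{x\sim\pi}[f(x)=1,\ h(x)=0]\le s(1-\eta)^k\le\varepsilon \tag{7}$$
for every $\eta$-perturbation $\pi$. Any perturbation with error above $2\varepsilon$ is therefore a counterexample. Now apply Theorem 3, noting that $(4/\eta)^k=(s/\varepsilon)^{O(\kappa)}$. □

## 5 Variations

The learner can recognize counterexamples by experiments. To *audit* $\pi$, it estimates $\Pr_\pi[h=1,f=0]$ to within $\varepsilon/2$ by sampling. If the estimate exceeds $3\varepsilon/2$, it revises $h$ using $\pi$. Otherwise $\pi$ *passes*. When the estimates are accurate, every revision uses a true counterexample, and $h$ is $2\varepsilon$-sound on every perturbation that passes.

### 5.1 Unknown Distributions and Sets of Orbits

**Theorem 4** *Let $\mu$ be any unknown distribution over $\eta$-perturbations, and let $D$ be the law of $x$ when $\pi\sim\mu$ and $x\sim\pi$. Suppose the learner may run experiments and is shown independent draws from $\mu$. Then each of the following can be computed with probability at least $1-\beta$:*

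1. *for $k\ge1$, a $k$-complete hypothesis that is $\varepsilon$-sound on $D$, in time $\mathrm{poly}(n,\eta^{-k},1/\varepsilon,\log(1/\beta))$;*
2. *if $A$ has at most $s$ rules, a hypothesis with $\Pr_D[h\ne f]\le\varepsilon$, in time $\mathrm{poly}(n,\log(1/\beta))\,(s/\varepsilon)^{O(\kappa)}$.*

*Proof* We use Angluin's conversion of counterexamples into samples [3]. Audit fresh draws until $\lceil\varepsilon^{-1}\ln((Q+1)/\beta)\rceil$ consecutive ones pass. Choose the sample sizes so that all estimates are accurate except with probability $\beta$.

Suppose a hypothesis fails to be $2\varepsilon$-sound on a set of perturbations of $\mu$-measure more than $\varepsilon$. It survives with probability at most $\beta/(Q+1)$. By Theorem 3, there are at most $Q+1$ hypotheses. So, except with probability $3\beta$, the output is $k$-complete and $3\varepsilon$-sound on $D$. Rescaling $\varepsilon$ and $\beta$ proves the first part. The second part follows from (7). □

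For the perturbations $\pi_z$, the learner receives states $z$ from an arbitrary distribution. Its output classifies a noisy copy of a new state without seeing that state. The distribution $D$ is never described to the learner.

**Corollary 2** *Let $P$ have at most $s$ rules per head, and let $z_0$ have any distribution from which the learner receives samples. With experiments, in time $\mathrm{poly}(\log(1/\beta))\,(snH/\varepsilon)^{O(\kappa)}$ and with probability at least $1-\beta$, one can compute an operator whose perturbed orbits of $H$ steps are within total variation distance $\varepsilon$ of those of $T_P$.*

*Proof* Let $\mu$ be the law of $\pi_{z_t}$ for $t$ uniform in $\{0,\dots,H-1\}$. It can be sampled with at most $H$ experiments. Learn each head by Theorem 4, with error $\varepsilon/(nH)$ and failure probability $\beta/n$.

Run both operators with the same initial state and the same flips. The two orbits agree until some head is mispredicted on the true orbit. By a union bound over heads and steps, this has probability at most $\varepsilon$. □

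### 5.2 A Single Orbit

Now suppose that at each step $t=1,\dots,H$, an $\eta$-perturbation $\pi_t$ is chosen as an arbitrary function of the past. The learner may ask to be shown $\pi_t$ and may run experiments. It then receives $x_t\sim\pi_t$ and must predict $f(x_t)$ without further experiments. One perturbed orbit is a special case, by Example 1.

**Theorem 5** *If $A$ has at most $s$ rules, there is a learner that makes at most $\varepsilon H$ wrong predictions in expectation. Its time per step and its expected total number of experiments are $\mathrm{poly}(n)\,(s/\varepsilon)^{O(\kappa)}$, independently of $H$.*

*Proof* Take $k$ as in Corollary 1 and $\beta=\varepsilon$. *Select* each step independently with probability $\rho=\min\{1,Q/(\varepsilon H)\}$. At a selected step, audit $\pi_t$ repeatedly until it passes. Stop all audits if $Q+1$ revisions have been made.

The expected number of audits is at most $Q/\varepsilon+Q+1\le3Q/\varepsilon$. Let each estimate fail with probability at most $\varepsilon^2/(3Q)$. Then the probability that an estimate or **LFEE** ever fails is at most $2\varepsilon$.

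Call a step *bad* if nothing has failed so far and the hypothesis at its start is not $2\varepsilon$-sound on $\pi_t$. A selected bad step causes a revision or the first failure. Hence
$$\rho\,\mathbb E[\text{number of bad steps}]\le Q+1 .$$
The expected number of unselected bad steps is therefore at most $(1-\rho)(Q+1)/\rho\le2\varepsilon H$.

At every other step before a failure, the error probability is at most $3\varepsilon$, by (7). The expected number of errors is thus at most $7\varepsilon H$, and we rescale $\varepsilon$. □

### 5.3 Hidden Events of Random Strength

**Theorem 6** *Let $\eta\le1/4$, and let $A$ have at most $s$ rules. Let $D$ be obtained by drawing $z$ from any distribution, drawing $\xi$ uniformly from $[\eta,2\eta]$ independently of $z$, and flipping each atom of $z$ independently with probability $\xi$. From experiments and samples of $D$ alone, one can compute with probability at least $1-\beta$ a hypothesis with $\Pr_D[h\ne f]\le\varepsilon$, in time*
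$$\mathrm{poly}(n,\log(1/\beta))\,(s/\varepsilon)^{O(\eta^{-1}\log(1/\varepsilon\eta))}.$$

*Proof* Put $\lambda=\varepsilon\eta$. Each sample defines a $\lambda$-perturbation, which flips its atoms independently with probability $\lambda$. Let $D'$ be the resulting mixture. Theorem 4 gives a $k$-complete $h$ that is $\varepsilon$-sound on $D'$, where we keep $k=\lceil\eta^{-1}\ln(s/\varepsilon)\rceil$.

Under $D$, the quantity $1-2\xi$ is uniform on $J=[1-4\eta,1-2\eta]$. The distribution $D'$ has the same description with $J'=(1-2\lambda)J$ in place of $J$. The set $J\setminus J'$ is at most a $\lambda/\eta=\varepsilon$ fraction of $J$. On $J\cap J'$, the uniform density of $J'$ is the larger of the two. Hence $h$ is $2\varepsilon$-sound on $D$. Adding (7) and rescaling $\varepsilon$ completes the proof. □

## 6 Optimality of the Exponent

A *$d$-junta* is a Boolean function that depends on at most $d$ of its variables. Without experiments, the task of Theorem 4 contains the learning of juntas from uniform examples. All known algorithms for that problem take time $N^{\Omega(d)}$ on $N$ variables [27,32].

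We now show that, even with experiments, the dependence on $\eta$ cannot be improved. We make two assumptions.

- **(J)** There is $c_0>0$ such that, for every large constant $d$, no algorithm running in time $O(N^{c_0d})$ learns $d$-juntas on $N$ variables from random examples under every distribution, to error $1/10$ with probability $2/3$. The hypothesis may be any randomized circuit.
- **(O)** One-way functions secure against polynomial-size circuits exist.

By [17,29], (O) yields a stateless signature scheme for $N$-bit messages, with deterministic polynomial-time verification. No polynomial-size adversary, even one that obtains signatures on messages of its choice, can sign a new message except with negligible probability.

**Theorem 7** *Assume (J) and (O). There is $c>0$ such that, for every sufficiently small constant $\eta$, no algorithm solves the task of Theorem 4(2) with $\varepsilon=\beta=1/20$ in time $O((ns)^{c\kappa})$. This holds even if all perturbations have the form $\pi_z$.*

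*Proof* Put $L=\ln(1/\eta)$ and $d=\lfloor L^2/\eta\rfloor$, and let $\varphi$ be an unknown $d$-junta. Asymptotic notation refers to $N\to\infty$. Constants in exponents do not depend on $\eta$.

*Signing.* This part follows Angluin and Kharitonov [4]. Generate a key pair. Extend each example $a$ to a word $y$ that also lists a signature of $a$ and all gate values of the verification circuit. Its length $m$ satisfies $N\le m\le N^{O(1)}$.

A DNF $\mathrm{Err}$ with $O(m)$ terms of length at most 3 expresses that some gate value is wrong or that verification rejects. Put $f_0(y)=\mathrm{Err}(y)\vee\varphi(a)$.

*Encoding.* We represent each bit of $y$ by a block of $W$ copies. Put
$$t=\lceil12\ln m\rceil,\qquad W=\lfloor t/2\eta\rfloor,\qquad \ell=\lceil4(\ln m)/L\rceil,$$
$$M=\lceil We^{4\eta\ell}\rceil=m^{16\eta/L+o(1)}.$$
Choose $M$ independent random $\ell$-subsets of the $W$ positions, called *groups*. A group avoids a given set of at most $t$ positions with probability at least
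$$\Big(1-\frac{t}{W-\ell}\Big)^{\ell}\ge(1-3\eta)^\ell\ge e^{-4\eta\ell}.$$
So, except with probability $2^We^{-W}=o(1)$, every such set is avoided by some group. Assume that this is the case.

Let $\Lambda_{i,v}$ state that some group is constantly $v$ in block $i$. This is a DNF with $M$ terms. Call block $i$ *broken* if it has at least $t$ zeros and at least $t$ ones, or if both $\Lambda_{i,0}$ and $\Lambda_{i,1}$ hold.

An unbroken block differs from some constant $v$ in fewer than $t$ positions. Then $\Lambda_{i,v}$ holds and $\Lambda_{i,1-v}$ does not, and we *decode* the block as $v$. Define $f(x)=1$ if some block is broken. Otherwise, let $f(x)$ be the value of $f_0$ on the decoded word.

*Size.* Brokenness of some block is expressed by $m\big(\binom Wt^2+M^2\big)=m^{O(L)}$ terms. Substituting the formulas $\Lambda_{i,v}$ for the literals of $f_0$ gives $O(m)M^3+2^dM^d=m^{O(L)}$ further terms. Together these terms represent $f$. Hence $s=N^{O(L)}$ and $n=N^{O(1)}$.

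*Noise.* Let $z$ be the encoding of a correctly extended example, and let $x\sim\pi_z$. By the Chernoff bound, a block suffers at least $t$ flips with probability at most $e^{-t/6}\le m^{-2}$. Some group in the block is flipped entirely with probability at most $M\eta^\ell\le m^{-3}$. So $f(x)=\varphi(a)$ with probability $1-o(1)$.

*Simulation.* Run the assumed learner, showing it the perturbations $\pi_z$ built from random examples of $\varphi$. Answer an experiment with 1 if some block is broken or the decoded word satisfies $\mathrm{Err}$.

In any other case, the decoded word contains a valid signature. Except with negligible probability, its message is an example signed earlier, so its label is known. The simulation is therefore correct with probability $1-o(1)$.

To predict $\varphi(a)$ for a new $a$, we extend, encode and perturb it, and apply the learner's hypothesis. The error is at most $1/20+o(1)$. The total time is $N^{O(c\kappa L)+O(1)}=N^{O(cd)+O(1)}$. For small enough $c$ and $\eta$, this contradicts (J). □

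## 7 Related Work

### 7.1 Learning Logic Programs and Boolean Networks

The algorithms of [19], and their extension to other update semantics [28], return programs that reproduce the given transitions exactly. They do not bound the error on unseen states. Akutsu *et al.* [1] count the disruption and overexpression experiments needed to identify a static Boolean network. That number is exponential in general and polynomial for bounded in-degree. We give up exact identification, and in return need no bound on the in-degree.

Gaitonde, Moitra and Mossel [15] learn bounded-degree Markov random fields from a passively observed trajectory. Their setting needs no experiments, but it restricts the structure of the system.

### 7.2 Learning DNF Formulas

Jackson [20] learns DNF with queries under the uniform distribution and bounded product distributions. Kalai, Samorodnitsky and Teng [22] dispense with queries when the biases of a product distribution are randomly perturbed. Chandrasekaran and Klivans [10] extend this kind of smoothing to juntas under Markov random fields.

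The distributions of Definition 1 are called *locally smooth* by Awasthi, Feldman and Kanade [5]. They learn logarithmic-depth decision trees under such distributions, but their DNF result is for the uniform distribution. Kanade and Mossel [23] need spectral information about the underlying Markov chain, and Chandrasekaran *et al.* [8] develop low-degree methods for dependent distributions. Smoothing by perturbing the examples themselves is studied for low-dimensional geometric concepts in [9].

Under arbitrary distributions, Alman *et al.* [2] learn DNF with queries in quasi-polynomial time when all terms have the same length. Gheorghiu [16] gives fast agnostic learners with queries under the uniform distribution. We know of no earlier polynomial bound for general DNF under a noisy version of an arbitrary distribution.

Conditional hardness of DNF without queries is shown in [12]. Vardi [34] derives bounds somewhat weaker than (J), for growing $d$, from the hardness of learning with errors.

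### 7.3 Sources of the Techniques

Refining a one-sided hypothesis by means of negative examples goes back to Bshouty's monotone theory [7]. Partial assignments drive the DNF learners of [13,26], which are told how the formula simplifies under each assignment. Our learner sees only truth values. Learning from correlated pairs of examples appears in [6], and the positivity of a forward-and-backward Gibbs sweep is standard (see [11] for related positivity arguments for Gibbs samplers).

Proposition 2 is due in substance to [14,21,31], and the signing step of Theorem 7 is due to [4]. What is new here is the common space of certificates, the test $\Psi$ with its analysis through probes, and the encoding that gives the matching exponent.

## 8 Conclusion and Future Work

With experiments, and with perturbations of constant strength that are shown to the learner, the operator of any normal logic program can be learned on the perturbed states in polynomial time. With high probability, **LFEE** has the following properties:

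- It derives the head wherever a short valid rule applies, including at states far from all observations.
- It can be refuted only polynomially often, and this bound does not depend on the number of atoms or attractors.
- The exponent of its running time is optimal up to a constant factor under (J) and (O).

Two questions remain open here. The first is whether polynomial time is possible for every accuracy when only the perturbed states are seen and the noise rate is fixed. Theorem 6 covers only a random rate and constant accuracy. The second concerns asynchronous systems in which noise acts only on the atom being updated. Their states need not satisfy Definition 1 with constant $\eta$, so they would need a different kind of probe.

## References

1. Akutsu, T., Kuhara, S., Maruyama, O. and Miyano, S., Identification of genetic networks by strategic gene disruptions and gene overexpressions under a Boolean model, *Theoretical Computer Science*, 298:235–251 (2003)
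2. Alman, J., Nadimpalli, S., Patel, S. and Servedio, R.A., DNF learning via locally mixing random walks, arXiv:2505.18839 (2025)
3. Angluin, D., Queries and concept learning, *Machine Learning*, 2:319–342 (1988)
4. Angluin, D. and Kharitonov, M., When won't membership queries help?, *J. Comput. Syst. Sci.*, 50:336–355 (1995)
5. Awasthi, P., Feldman, V. and Kanade, V., Learning using local membership queries, in: *Proceedings of COLT* (2013)
6. Bshouty, N.H., Mossel, E., O'Donnell, R. and Servedio, R.A., Learning DNF from random walks, *J. Comput. Syst. Sci.*, 71:250–265 (2005)
7. Bshouty, N.H., Exact learning Boolean functions via the monotone theory, *Information and Computation*, 123:146–153 (1995)
8. Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A., Low-degree learning from localization schemes, arXiv:2604.06109 (2026)
9. Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R. and Stavropoulos, K., Smoothed analysis for learning concepts with low intrinsic dimension, in: *Proceedings of COLT* (2024)
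10. Chandrasekaran, G. and Klivans, A., Learning juntas under Markov random fields, arXiv:2506.00764 (2025)
11. Liu, J.S., Wong, W.H. and Kong, A., Covariance structure and convergence rate of the Gibbs sampler with various scans, *J. Royal Statistical Society B*, 57:157–169 (1995)
12. Daniely, A. and Shalev-Shwartz, S., Complexity theoretic limitations on learning DNF's, in: *Proceedings of COLT* (2016)
13. Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A., Restriction access, in: *Proceedings of ITCS* (2012)
14. Feldman, V., Learning DNF expressions from Fourier spectrum, in: *Proceedings of COLT* (2012)
15. Gaitonde, J., Moitra, A. and Mossel, E., Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics, in: *Proceedings of STOC* (2025)
16. Gheorghiu, A., Efficient agnostic learning of DNFs with queries, arXiv:2612.45248
17. Goldreich, O., *Foundations of Cryptography, Volume 2*, Cambridge University Press (2004)
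18. Goldreich, O. and Levin, L.A., A hard-core predicate for all one-way functions, in: *Proceedings of STOC* (1989)
19. Inoue, K., Ribeiro, T. and Sakama, C., Learning from interpretation transition, *Machine Learning*, 94:51–79 (2014)
20. Jackson, J.C., An efficient membership-query algorithm for learning DNF with respect to the uniform distribution, *J. Comput. Syst. Sci.*, 55:414–440 (1997)
21. Kalai, A.T., Kanade, V. and Mansour, Y., Reliable agnostic learning, *J. Comput. Syst. Sci.*, 78:1481–1495 (2012)
22. Kalai, A.T., Samorodnitsky, A. and Teng, S.-H., Learning and smoothed analysis, in: *Proceedings of FOCS* (2009)
23. Kanade, V. and Mossel, E., MCMC learning, in: *Proceedings of COLT* (2015)
24. Klivans, A.R. and Servedio, R.A., Learning DNF in time $2^{\tilde O(n^{1/3})}$, *J. Comput. Syst. Sci.*, 68:303–318 (2004)
25. Kushilevitz, E. and Mansour, Y., Learning decision trees using the Fourier spectrum, *SIAM J. Computing*, 22:1331–1348 (1993)
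26. Moitra, A. and Saks, M., A polynomial time algorithm for lossy population recovery, in: *Proceedings of FOCS* (2013)
27. Mossel, E., O'Donnell, R. and Servedio, R.A., Learning functions of $k$ relevant variables, *J. Comput. Syst. Sci.*, 69:421–434 (2004)
28. Ribeiro, T., Folschette, M., Magnin, M. and Inoue, K., Learning any memory-less discrete semantics for dynamical systems represented by logic programs, *Machine Learning*, 111 (2022)
29. Rompel, J., One-way functions are necessary and sufficient for secure signatures, in: *Proceedings of STOC* (1990)
30. Shmulevich, I., Dougherty, E.R. and Zhang, W., Gene perturbation and intervention in probabilistic Boolean networks, *Bioinformatics*, 18:1319–1331 (2002)
31. Trevisan, L., Tulsiani, M. and Vadhan, S., Regularity, boosting, and efficiently simulating every high-entropy distribution, in: *Proceedings of CCC* (2009)
32. Valiant, G., Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *J. ACM*, 62(2) (2015)
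33. Valiant, L.G., A theory of the learnable, *Communications of the ACM*, 27:1134–1142 (1984)
34. Vardi, G., Hardness of learning juntas and decision trees from subexponential LWE, arXiv:2611.41514 (2026)
35. Verbeurgt, K., Learning DNF under the uniform distribution in quasi-polynomial time, in: *Proceedings of COLT* (1990)
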